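# Exact Aggregation of Learning in Evolutionary Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a heterogeneous population of learners can be described by a finite-dimensional dynamical system driven by its payoff environment. We consider continuous-time rules whose state is a mixed strategy over $n$ actions, and which are real-analytic, treat action labels symmetrically, and can move the uniform strategy. For these rules aggregation is all or nothing. Either $n^2-1$ variables describe every population exactly, or a generic population of $N$ types requires all $N(n-1)$ of its coordinates. The bound $n^2-1$ is sharp. The first alternative holds precisely when the rule is, in local coordinates, a projective or conformal Riccati equation, with one further family for $n=4$. For absolutely expedient rules in this class we prove more. Either the rule is Cross's rule up to a change of coordinates, or even approximate aggregation fails. In the latter case, for a residual set of populations, every finite-dimensional continuous model confuses a payoff history after which almost everyone plays one action with a history after which almost everyone plays another.

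Keywords: Reinforcement Learning; Aggregation; Continuity Equation; Replicator Dynamics.
JEL classification: C72; C73; D83.

## 1 Introduction

Evolutionary game theory describes a large population by a small number of differential equations. These equations are often justified by an appeal to individual learning, since the expected motion of an agent who follows the rule of Cross (1973) is the replicator dynamic (Börgers and Sarin, 1997). That argument, however, covers only a population whose members all hold the same mixed strategy. Once they differ, the population state is a probability measure, and there is no evident reason why finitely many variables should be enough.

Lahkar and Seymour (2010) showed that for Cross's rule they are enough. The mean strategy no longer obeys the replicator dynamic, but the whole distribution can be recovered from its initial value and $n-1$ cumulative payoff differences. Their stability results rest on this reduction, which they call the *distributional replicator dynamics*. They regard Cross's rule as the prototype of the absolutely expedient rules of Börgers, Morales and Sarin (2004), and propose extending their theory to that class. Behind the proposal lies a general question: which rules of individual learning give rise to a finite-dimensional evolutionary theory?

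We answer this question for rules whose state is the agent's mixed strategy, under three assumptions. The expected motion is real-analytic at interior strategies, the rule is neutral between action labels, and an agent holding the uniform strategy is capable of learning. We are generous about what counts as an aggregate description. It may be tailored to the initial population, its variables need have no interpretation, and it has to predict only the frequencies of actions. Like the distributional replicator dynamics, it must remain valid when the payoff environment changes.

Our first result is that there is no partial aggregation. Either $n^2-1$ variables suffice for every population, or a generic population of $N$ types cannot be described by fewer than the $N(n-1)$ variables needed to follow each type separately. Our second result lists the rules of the first kind. In suitable coordinates near the uniform strategy they are Riccati equations of projective or conformal type, apart from one extra family when there are four actions. Cross's rule with a drift towards uniform play is projective, and needs exactly $n^2-1$ variables.

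Our third result concerns absolutely expedient rules. Under the same assumptions, the only such rule that aggregates is Cross's, up to a change of coordinates. For every other one, and a residual set of populations, no finite-dimensional model predicts the frequency of an action better, in the worst case over histories, than the constant forecast $1/2$. This happens even for rules arbitrarily close to Cross's whose homogeneous populations follow exactly the replicator orbits.

The closest precedent in economics is the theorem of Gorman (1981) that an exactly aggregable demand system has rank at most three, whose connection with Lie theory was noted by Russell (1983). Our bound also equals three when $n=2$. In game theory, Hopkins (1999) studies the aggregation of particular learning rules under random matching. Ely and Sandholm (2005) and Zusai (2018) ask, for agents with heterogeneous payoffs, whether the aggregate strategy obeys a closed equation. We allow any finite number of auxiliary variables, and classify the rules.

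Several of our tools come from other fields. That a finite-dimensional Lie algebra yields a finite-dimensional reduction goes back to Lie and Scheffers (1893). It underlies the reduction of oscillator populations by Watanabe and Strogatz (1994), and is developed for network dynamics by Martens and Dharmavaram (2026). Our lower bound follows the logic of nonlinear realization theory (Hermann and Krener, 1977), and our classification adapts the filtration and Killing form method of Kobayashi and Nagano (1964). Agrachev and Sarychev (2020) show that finite ensembles of points can be steered by a *generic* control system. The new ingredient is neutrality, which allows us to decide the matter for *every* rule in our class.

Section 2 defines learning rules and aggregate models. Section 3 gives the dichotomy and the classification. Section 4 treats absolutely expedient rules, section 5 works through examples, and section 6 concludes. The algebraic proofs, and the classical results we use, are collected in the appendix.

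## 2 Learning Rules and Population Dynamics

There are $n\ge2$ actions. Let $M$ be the interior of the simplex of mixed strategies, $e$ the vector of ones, and $b=e/n$ the uniform strategy. The tangent space of $M$ is $V=\{v\in\mathbb R^n:e\cdot v=0\}$, of dimension $m=n-1$. The group $\Gamma$ of permutations of the actions acts on $M$ and $V$. Its action on $V$ is irreducible: the only invariant subspaces are $0$ and $V$.

### 2.1 Learning rules

An *environment* $\omega$ specifies everything outside an agent that affects her learning. In a symmetric game it is a pair $(U,y)$, consisting of a payoff matrix and the mean strategy of her opponents. Suppose that after playing $i$ against $j$ she revises $x$ to $x+\eta f_{ij}(x)$, where $f_{ij}$ depends on $U$. In the continuous-time model of Lahkar and Seymour (2010) her strategy then follows

$$\dot x=X_\omega(x)=\sum_{i,j}x_iy_jf_{ij}(x).\tag{1}$$

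We take the vector fields as primitive. A *learning rule* is a family of maps $X_\omega:M\to V$, indexed by a set of environments on which $\Gamma$ acts by relabelling. We assume the following throughout.

**(A1) Regularity.** Each $X_\omega$ is real-analytic on $M$, and $X_\omega(x)_i\ge-c_\omega x_i$ for some constant $c_\omega$.

**(A2) Neutrality.** $X_{\sigma\omega}(\sigma x)=\sigma X_\omega(x)$ for every $\sigma\in\Gamma$.

**(A3) Responsiveness.** $X_\omega(b)\ne0$ for some $\omega$.

The inequality in (A1) keeps solutions in $M$ for all positive time. In (1) it follows from the requirement that $x+f_{ij}(x)$ be a mixed strategy. For Cross's rule the environment matters only through the payoff vector $u=Uy$, and

$$X_u(x)_i=x_i(u_i-u\cdot x).\tag{2}$$

### 2.2 Histories and populations

A *history* is a finite list $h=(\omega_1,t_1;\dots;\omega_l,t_l)$, in which $\omega_j$ prevails for a time $t_j\ge0$. We write $hk$ for $h$ followed by $k$. Let $g_h(x)$ be the strategy after $h$ of an agent who starts at $x$. The map $g_h:M\to M$ is analytic.

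A *population* is a Borel probability measure $P$ on $M$. The continuity equation transports $P$ by $g_h$, so the *aggregate social state* after $h$ is

$$\mu(h\mid P)=\int_M g_h(x)\,P(dx).\tag{3}$$

A population of $N$ *types* is a measure $\sum_kw_k\delta_{x^k}$ with positive weights and *profile* $\mathbf x=(x^1,\dots,x^N)\in M^N$. A property holds for *generic* profiles if it holds outside the zero set of some nonzero analytic function. It then holds on an open dense set of full measure. Populations are given the topology of weak convergence.

### 2.3 Aggregate models

An *aggregate model* of dimension $d$ consists of a $d$-dimensional manifold $Z$, an initial state $\zeta_0\in Z$, a continuous transition map $\Phi_\omega:[0,\infty)\times Z\to Z$ for each environment, and an arbitrary function $F:Z\to\mathbb R^n$. Applying the transitions in turn gives a state $\zeta(h)$ after each history. The model is *exact for $P$* if

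$$F(\zeta(h))=\mu(h\mid P)\qquad\text{for every history }h.\tag{4}$$

The distributional replicator dynamics is the exact model

$$\dot C=u,\qquad F_i(C)=\int_M\frac{x_ie^{C_i}}{x\cdot e^C}\,P(dx).\tag{5}$$

It has dimension $n-1$, since only differences between the $C_i$ matter. Setting $u=UF(C)$ gives the evolution of a population that plays the game $U$ against itself.

It is essential in (4) that the environment may vary. A single trajectory in a single game can always be reproduced by a clock and a table of values.

## 3 The Aggregation Theorem

**Theorem 3.1** *For a learning rule satisfying (A1)–(A3), exactly one of the following holds.*

1. *Every population has an exact model of dimension at most $n^2-1$. Its transitions are analytic differential equations that do not depend on the population.*
2. *For every $N$, generic profiles $\mathbf x\in M^N$ and all positive weights, the least dimension of an exact model is $N(n-1)$.*

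We call the rule *aggregable* in the first case. Section 5.1 shows that $n^2-1$ cannot be reduced.

To describe the aggregable rules, consider the following families of differential equations for $z\in V$. The *projective* family is

$$\dot z=a+Bz+(c\cdot z)z,\tag{P}$$

where $a,c\in V$ and $B$ is any linear map of $V$. The *conformal* family is

$$\dot z=a+Bz+|z|^2c-2(c\cdot z)z,\tag{C}$$

where $B$ is now the sum of a scalar and a skew-symmetric map. When $n=4$, the three ways of dividing the actions into two pairs give coordinates

$$q_1=z_1+z_2-z_3-z_4,\qquad q_2=z_1-z_2+z_3-z_4,\qquad q_3=z_1-z_2-z_3+z_4,$$

and an *exceptional* family

$$\dot q_i=\alpha_i+\beta_iq_i+\gamma_iq_i^2,\qquad i=1,2,3.\tag{E}$$

These families are Lie algebras of vector fields, of dimensions $n^2-1$, $n(n+1)/2$ and $9$ respectively.

**Theorem 3.2** *A learning rule satisfying (A1)–(A3) is aggregable if and only if there are analytic coordinates $z\in V$ near $b$ in which one of the families (P), (C) or (E) contains every $X_\omega$. The coordinates can be chosen so that $z(\sigma x)=\sigma z(x)$ for all $\sigma\in\Gamma$.*

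The environment may enter the coefficients of these equations nonlinearly. The restriction concerns how learning depends on the agent's own state.

### 3.1 The Lie algebra of a learning rule

Let $\mathfrak g$ be the Lie algebra generated by the $X_\omega$ under the bracket $[\xi,\eta]=D\eta\,\xi-D\xi\,\eta$. Brackets measure how learning depends on the order of experiences. By (A2), $\mathfrak g$ is invariant under $\Gamma$. By (A3) and irreducibility,

$$\{\xi(b):\xi\in\mathfrak g\}=V.\tag{6}$$

The following proposition is proved in Appendix A.3.

**Proposition 3.3** *Suppose $\dim\mathfrak g<\infty$. Then there are analytic coordinates $z$ near $b$, with $z(b)=0$, $Dz(b)=I$ and $z(\sigma x)=\sigma z(x)$, in which $\mathfrak g$ is contained in (P), (C) or (E). In these coordinates $\mathfrak g$ contains the linear part of each of its members that vanishes at $b$. In particular, $\dim\mathfrak g\le n^2-1$.*

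We next construct the aggregate model.

**Proposition 3.4** *Suppose $\dim\mathfrak g<\infty$. Then there is an analytic system of dimension at most $\dim\mathfrak g$ whose state after $h$ determines the map $g_h$.*

**Proof.** Pull-back by the time-$t$ flow of $X_\omega$ acts on $\mathfrak g$ as $\exp(t\operatorname{ad}X_\omega)$. Hence pull-back by $g_h$ is an invertible linear map $\Theta_h$ of $\mathfrak g$. Take as state the pair $(g_h(b),\Theta_h)\in M\times GL(\mathfrak g)$. It moves along the vector fields

$$(x,\Theta)\longmapsto(\xi(x),\ \Theta\operatorname{ad}\xi)$$

with $\xi=X_\omega$. As $\xi$ ranges over $\mathfrak g$, these fields form a Lie algebra isomorphic to $\mathfrak g$. By Nagano's theorem (Appendix A.1), the state stays in a leaf $Z$ of dimension at most $\dim\mathfrak g$.

Write $\exp(\xi)$ for the time-one flow of $\xi$. For small $\xi\in\mathfrak g$,

$$g_h\big(\exp(\Theta_h\xi)\,b\big)=\exp(\xi)\,g_h(b).$$

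By (6), the points $\exp(\Theta_h\xi)b$ fill a neighbourhood of $b$. So the state determines $g_h$ near $b$, and hence on $M$ by analyticity. ■

Defining $F$ by (3) on the states that can be reached, and arbitrarily elsewhere, gives an exact model for any population.

### 3.2 A lower bound on dimension

The next lemma is the reason that partial aggregation cannot occur. We identify the values of both vector fields and one-forms with elements of $V$.

**Lemma 3.5** *Let $W$ be an infinite-dimensional space of analytic vector fields, or of analytic one-forms, on $M$. Suppose $W$ is invariant under $\Gamma$ and under the Lie derivatives $\mathcal L_\xi$, $\xi\in\mathfrak g$. Then, for every $N$ and generic $\mathbf x$, the map $w\mapsto(w(x^1),\dots,w(x^N))$ sends $W$ onto $V^N$.*

**Proof.** Let $K$ be the field of fractions of the analytic functions on $M$, and regard $W$ as a subset of $K^m$. Among the subspaces of finite codimension in $W$, choose $W_0$ whose $K$-span $E$ has least dimension. Then $E\ne0$. If $W'$ also has finite codimension, minimality shows that $W'\cap W_0$ spans $E$. Thus $E$ is the smallest of all such spans, and so it is invariant under $\Gamma$.

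For $\xi\in\mathfrak g$, the subspace $\{w\in W_0:\mathcal L_\xi w\in W_0\}$ has finite codimension and therefore spans $E$. The Leibniz rule now gives $\mathcal L_\xi E\subseteq E$.

Choose a nonzero analytic element $w$ of $E$ with the least order of vanishing at $b$. If this order were positive, (6) would supply $\xi$ such that differentiation in the direction $\xi(b)$ does not annihilate the leading Taylor term of $w$. Then $\mathcal L_\xi w$ would have smaller order. Hence $w(b)\ne0$. The values at $b$ of the analytic elements of $E$ therefore form a nonzero $\Gamma$-invariant subspace, which must be $V$. It follows that $E=K^m$.

Consequently, the values of any subspace of finite codimension in $W$ span $V$ at some point of $M$. Apply this successively to the subspace vanishing at the points already chosen. We obtain one profile at which evaluation is onto. Some $mN\times mN$ minor is then a nonzero analytic function of $\mathbf x$. ■

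Let $\mathcal O$ be the space spanned by the coordinate functions $x_i$ and all their iterated derivatives $X_{\omega_1}\cdots X_{\omega_l}x_i$. It is invariant under $\Gamma$ and $\mathfrak g$. Put

$$r(\mathbf x)=\dim\{(\xi(x^1),\dots,\xi(x^N)):\xi\in\mathfrak g\}.$$

**Proposition 3.6** *Suppose $\dim\mathcal O=\infty$. Then, for generic $\mathbf x$ and all positive weights, every exact model has dimension at least $r(\mathbf x)$.*

**Proof.** Apply Lemma 3.5 to the differentials of the functions in $\mathcal O$. For generic $\mathbf x$, the functions

$$H_f(\mathbf y)=\sum_kw_kf(y^k),\qquad f\in\mathcal O,$$

include a coordinate system on a neighbourhood $\mathcal N$ of $\mathbf x$. Each $H_f(\mathbf y)$ can be recovered from the aggregate behaviour of the profile $\mathbf y$, by differentiating (3) with respect to the durations at zero. So any two distinct profiles in $\mathcal N$ produce different aggregate states after some history.

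Let $\mathfrak g$ act on $M^N$ by acting on each type. Its leaf through $\mathbf x$ has dimension $r=r(\mathbf x)$. Krener's theorem, applied on this leaf, gives environments $\omega_1,\dots,\omega_r$ and a nonempty open set $T\subset\mathbb R^r$ of durations with the following property: the corresponding histories $h(t)$, $t\in T$, carry $\mathbf x$ to distinct profiles in $\mathcal N$.

If an exact model had $\zeta(h(t))=\zeta(h(t'))$ with $t\ne t'$, these two profiles would produce the same aggregate state after every continuation, which is impossible. Hence $t\mapsto\zeta(h(t))$ is a continuous injection of $T$ into $Z$. Invariance of domain gives $\dim Z\ge r$. ■

**Proof of Theorems 3.1 and 3.2.** If $\dim\mathfrak g<\infty$, Propositions 3.3 and 3.4 give the first alternative of Theorem 3.1.

Suppose $\dim\mathfrak g=\infty$. The components $\xi x_i$ of each $\xi\in\mathfrak g$ lie in $\mathcal O$, so $\dim\mathcal O=\infty$. Lemma 3.5 with $W=\mathfrak g$ gives $r(\mathbf x)=mN$ generically. Proposition 3.6 bounds the dimension below by $mN$, and the model that follows every type attains this bound. This is the second alternative. It excludes the first, as one sees by taking $N>n+1$.

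Thus a rule is aggregable exactly when $\dim\mathfrak g<\infty$, and necessity in Theorem 3.2 follows from Proposition 3.3. Conversely, if one of the three families contains every $X_\omega$ near $b$, it contains all of $\mathfrak g$ there. By analyticity, $\mathfrak g$ is then finite-dimensional. ■

## 4 Application to Absolutely Expedient Rules

Börgers, Morales and Sarin (2004) consider agents who observe only their own action and a payoff in $[0,1]$. A rule is *absolutely expedient* if it raises expected payoff whenever the actions are not all equally good. They show that the expected motion of such a rule is linear in the vector $u$ of expected payoffs, and vanishes when all entries of $u$ are equal. Their monotone rules are a subclass. The properties we use are therefore

$$X_u\text{ is linear in }u\in[0,1]^n,\qquad X_e=0,\qquad u\cdot X_u(x)>0\ \text{ unless }u\in\mathbb Re.\tag{7}$$

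Extend $X_u$ linearly to all $u\in\mathbb R^n$. Since $X_{e/2+tu}=tX_u$, each $X_u$ is a positive multiple of the field of some environment. Thus every $X_u$ is complete, and the maps $g_h$ form a group $G$. By (7), $u\mapsto X_u(x)$ is an isomorphism of $V$ at each $x$. The orbits of $G$ are therefore open, so $G$ is transitive on $M$.

Let $C(h)\in V$ be the orthogonal projection of the cumulative payoff vector $\sum_jt_ju^j$ of the history $h=(u^1,t_1;\dots;u^l,t_l)$.

**Theorem 4.1** *For a rule satisfying (A1)–(A3) and (7), exactly one of the following holds.*

1. *The fields $X_u$ commute, and there is an analytic diffeomorphism $Q:V\to M$ such that*
$$g_h(x)=Q\big(Q^{-1}(x)+C(h)\big).\tag{8}$$
*Every population then has an exact model of dimension $n-1$.*
2. *The fields $X_u$ do not all commute, and for every $d$ and $\varepsilon>0$ there is an open dense set of populations $P$ with the following property. For every aggregate model of dimension $d$, there are histories $h,h'$ with*
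$$\zeta(h)=\zeta(h'),\qquad\mu_1(h\mid P)>1-\varepsilon,\qquad\mu_2(h'\mid P)>1-\varepsilon.\tag{9}$$

Cross's rule is (8) with $Q$ the logit map, so in the first case the rule is Cross's after a change of coordinates on $M$. Rules that map cumulative payoffs to strategies are studied by Mertikopoulos and Sandholm (2016).

In the second case, intersecting over all $d$ and rational $\varepsilon$ gives a residual set of populations. For each of these, every finite-dimensional model satisfies

$$\sup_h\big|F_1(\zeta(h))-\mu_1(h\mid P)\big|\ge\tfrac12 .$$

The proof uses two lemmas, established in Appendix A.4. Both assume (7) and that the $X_u$ do not all commute.

**Lemma 4.2** *The Lie algebra $\mathfrak g$ is infinite-dimensional.*

**Lemma 4.3** *For every $N$ there is an open dense set $R_N\subseteq M^N$ such that any profile in $R_N$ can be carried to any other by a history.*

**Proof of Theorem 4.1.** Suppose the fields commute. Their flows define a transitive action of the additive group $V$ on $M$ with discrete stabilizers. So $Q(C)=\exp(X_C)b$ is a covering map. Since $M$ is simply connected, $Q$ is a diffeomorphism. This gives (8), and $C(h)$ is the state of an exact model.

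Suppose they do not commute. Put $D=2d+1$ and take $N>D$ with $D/N<\varepsilon/2$. Consider the population with equal weights on a generic profile $\mathbf x$. Lemmas 4.2 and 3.5 give $r(\mathbf x)=mN$. By Krener's theorem, every profile in some product $B_1\times\dots\times B_N$ of open balls is reached from $\mathbf x$ by a history with fixed environments and with durations depending continuously on the profile.

Choose $a^k_+,a^k_-\in B_k$ so that these $2N$ points form a profile in $R_{2N}$. For $\theta\in[-1,1]^N$, let $h(\theta)$ be the history that takes each type $k$ to

$$\tfrac12(1+\theta_k)\,a^k_++\tfrac12(1-\theta_k)\,a^k_-.$$

A $D$-dimensional face $s$ of the cube fixes $N-D$ coordinates at signs $s_k$. By Lemma 4.3 there is a history $\ell_s$ which, for each of these $k$, takes $a^k_{s_k}$ into $\{x_1>1-\varepsilon/2\}$ and $a^k_{-s_k}$ into $\{x_2>1-\varepsilon/2\}$. Therefore, for every such face and every $\theta\in s$,

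$$\mu_1\big(h(\theta)\ell_s\mid P\big)>1-\varepsilon,\qquad\mu_2\big(h(-\theta)\ell_s\mid P\big)>1-\varepsilon.\tag{10}$$

Both quantities are jointly continuous in $(\theta,P)$, and there are finitely many compact faces. Hence (10) holds for all $P$ in a neighbourhood of our population. Equally weighted generic populations with large $N$ are dense, so the union of these neighbourhoods is open and dense. No aggregate model has entered its construction.

Now take any model of dimension $d$, and embed $Z$ in $\mathbb R^D$. The map $\theta\mapsto\zeta(h(\theta))$ is continuous. By the Borsuk–Ulam theorem, there are a $D$-dimensional face $s$ and $\theta\in s$ with $\zeta(h(\theta))=\zeta(h(-\theta))$. The histories $h(\theta)\ell_s$ and $h(-\theta)\ell_s$ satisfy (9). ■

One game is enough to produce the histories in (9). Suppose the projection of $\{Uy:y\in M\}$ on $V$ contains a neighbourhood of zero, as it does in standard rock–paper–scissors. Then every $X_u$ is a positive multiple of some $X_{Uy}$. The proof applies with $U$ fixed and only the opponents' strategy varying.

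## 5 Simple examples

### 5.1 Cross learning with forgetting: the bound is sharp

Add to Cross's rule a drift towards uniform play, at rate $\delta>0$:

$$\dot x_i=x_i(u_i-u\cdot x)+\delta(b_i-x_i).\tag{11}$$

As is familiar for selection–mutation equations, this has the form $\dot x=Ax-(e\cdot Ax)x$, here with $A=\operatorname{diag}(u)+\delta be^T$. It is therefore projective, with $z=x-b$. For every population,

$$\dot K=\big(\operatorname{diag}(u)+\delta be^T\big)K,\qquad K(0)=I,\qquad\mu=\int_M\frac{Kx}{e\cdot Kx}\,P(dx).\tag{12}$$

This is a matrix version of (5). It has $n^2-1$ variables, since the scale of $K$ is irrelevant.

None of them can be spared. Differences of the matrices $A$ span the diagonal matrices, and repeated commutators with these isolate each off-diagonal entry of $be^T$. Thus $\mathfrak g$ is the whole projective family. It contains the field $Y=x_1(e_1-x)$, where $e_1$ is the first unit vector, and $Y^kx_1$ is a polynomial of degree $k+1$. Hence $\dim\mathcal O=\infty$. For $N\ge n^2-1$, evaluation at a generic profile is injective on $\mathfrak g$, because each additional point can be chosen to shrink a nonzero kernel. Proposition 3.6 now gives the lower bound $n^2-1$.

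The way in which agents forget matters. If instead they discount cumulative payoffs and choose by logit, the rule is affine in logit coordinates. Its algebra consists of translations and dilations, so $n$ variables suffice.

### 5.2 Cross learning with a variable step

Let $n\ge3$, and suppose that agents with more concentrated strategies learn a little more slowly:

$$X_u(x)_i=\lambda(x)\,x_i(u_i-u\cdot x),\qquad\lambda(x)=1-\delta|x|^2,\quad0<\delta<1.\tag{13}$$

This rule satisfies (7). In a symmetric game, a homogeneous population follows precisely the orbits of the replicator dynamic. In logit coordinates, however, $X_u=\lambda u$ for $u\in V$, so

$$[X_u,X_v]=\lambda\big((\partial_u\lambda)\,v-(\partial_v\lambda)\,u\big).$$

These brackets do not all vanish. The second alternative of Theorem 4.1 therefore holds for every $\delta$ in this range. The same is true for any positive, bounded, symmetric, analytic $\lambda$ that is not constant.

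### 5.3 The other families and the role of neutrality

Each of (C) and (E) is the full Lie algebra of a rule satisfying (A1)–(A3). Put $z=x-b$, let $\xi$ range over a $\Gamma$-invariant ball in the family, and use the fields $\xi-\kappa z$ with $\kappa$ large.

Without neutrality the classification of the algebras fails. For $n=3$, in log-odds coordinates $(p_1,p_2)$, the fields $\partial/\partial p_1$ and $\big(\sum_{j=1}^k\sin jp_1\big)\partial/\partial p_2$ satisfy (A1) and (A3). They generate an algebra of dimension $2k+1$, for any $k$.

## 6 Discussion and Conclusion

Lahkar and Seymour (2010) found that heterogeneity among Cross learners replaces the replicator dynamic by another system of the same dimension. We have determined how far such reductions extend among analytic, neutral and responsive rules. They extend to the Riccati rules of Theorem 3.2, at the cost of at most $n^2-1$ variables, and no further. Among the absolutely expedient rules in this class they do not extend at all, except by changes of coordinates.

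Axioms on individual performance therefore cannot by themselves justify a finite-dimensional evolutionary model. What aggregation requires of an absolutely expedient rule is that the order of experiences be irrelevant. Example (13) shows that this property cannot be detected from the orbits of homogeneous populations in symmetric games.

The scope of the results is limited in three ways. They concern the deterministic continuous-time model. They take the mixed strategy to be the agent's whole state, and so do not cover rules with additional memory. Finally, the negative results concern changing environments, and the histories in (9) may be long. They leave open how well finite models perform over a bounded horizon, or along the path that a population generates by playing a fixed game against itself.

## A Appendix

### A.1 Classical results used

**Nagano (1966).** A Lie algebra of analytic vector fields partitions an analytic manifold into connected immersed submanifolds, called leaves. The tangent space of a leaf at each point is the set of values of the algebra there, and integral curves stay in their leaves.

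**Krener (1974); Chow–Rashevskii.** Suppose the Lie algebra generated by a family of smooth vector fields spans every tangent space of a connected $r$-manifold. Then any two points are joined by a concatenation of forward and backward integral curves of the family. Moreover, given a point $p$ and a neighbourhood of it, there are members $Y_1,\dots,Y_r$ and a nonempty open set $T\subset(0,\infty)^r$ on which $t\mapsto\exp(t_rY_r)\cdots\exp(t_1Y_1)p$ is a diffeomorphism onto an open subset of that neighbourhood. See Agrachev and Sachkov (2004, chapters 5 and 8).

**Palais (1957).** If a family of complete vector fields generates a finite-dimensional Lie algebra, that algebra integrates to an action of a connected Lie group. In particular, every member is complete, and its flow lies in the group generated by the flows of the family.

**Borsuk–Ulam.** For $D<N$, any continuous map from the union of the $D$-dimensional faces of $[-1,1]^N$ to $\mathbb R^D$ takes equal values at some pair $\pm\theta$. This form holds because that union is $(D-1)$-connected (Matoušek, 2003, section 5.3).

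**Representations** (Fulton and Harris, 1991). Under conjugation by $\Gamma$,

$$\mathfrak{gl}(V)=\mathbb RI\oplus\mathfrak{so}(V)\oplus S_1\oplus S_2.\tag{14}$$

Here $\mathfrak{so}(V)\cong\Lambda^2V$, and $S_1\oplus S_2$ is the space of traceless symmetric maps. For $n\ge3$ we have $S_1\cong V$ and $\dim S_2=n(n-3)/2$. For $n=2$ only the first summand is present. The nonzero summands are absolutely irreducible and pairwise non-isomorphic, and only $S_1$ is isomorphic to $V$.

For $m\ge2$, $\mathfrak{so}(V)$ acts irreducibly on the traceless symmetric maps. Also, the homogeneous quadratic vector fields split into two irreducible $\mathfrak{sl}(V)$-modules: the fields $(c\cdot v)v$, of dimension $m$, and the divergence-free fields, of larger dimension.

### A.2 Taylor expansions at the uniform strategy

Write $v=x-b$. For $k\ge-1$, let $L_k$ consist of the fields in $\mathfrak g$ that are $O(|v|^{k+1})$, and let $\mathfrak g_k\cong L_k/L_{k+1}$ be the space of their Taylor terms of degree $k+1$. All these spaces are $\Gamma$-invariant, and $[L_j,L_k]\subseteq L_{j+k}$, with $L_{-2}=\mathfrak g$. Analyticity gives $\bigcap_kL_k=0$.

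We regard $\mathfrak g_0$ as a subalgebra of $\mathfrak{gl}(V)$. It acts on each $\mathfrak g_k$. By (6), $\mathfrak g_{-1}=V$, and so

$$\partial_a\mathfrak g_k\subseteq\mathfrak g_{k-1}\qquad(a\in V,\ k\ge0).\tag{15}$$

Thus if one $\mathfrak g_k$ vanishes, so do all later ones, and $\mathfrak g$ is finite-dimensional.

**Lemma A.1** *One of the following holds.*

*(a) $n\ge3$ and $\mathfrak g_0\supseteq\mathfrak{sl}(V)$. If $\dim\mathfrak g_1\le m$, every member of $\mathfrak g_1$ has the form $(c\cdot v)v$.*

*(b) $\mathfrak g_0\subseteq\mathbb RI\oplus\mathfrak{so}(V)$, and every member of $\mathfrak g_1$ has the form $|v|^2c-2(c\cdot v)v$. If $\mathfrak g_0\not\supseteq\mathfrak{so}(V)$, then $\mathfrak g_1=0$.*

*(c) $n=4$, and for every $k\ge0$, $\mathfrak g_k$ lies in the span of the three fields $q_i^{k+1}\partial/\partial q_i$.*

**Proof.** The space $\mathfrak g_0$ is a sum of some of the summands in (14). Let $S$ be its traceless symmetric part.

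Suppose $S\ne0$ and $\mathfrak g_0\supseteq\mathfrak{so}(V)$. By irreducibility, $\mathfrak g_0\supseteq\mathfrak{sl}(V)$. The splitting of quadratic fields then gives (a).

Suppose $S\ne0$ and $\mathfrak g_0\not\supseteq\mathfrak{so}(V)$. Commutators of symmetric maps are skew, so the members of $S$ commute. They are simultaneously diagonalizable and traceless, whence $\dim S\le n-2$. This forces $n=4$ and $S=S_2$. The group $\Gamma$ permutes the coordinates $q_i$ up to sign, so $S_2$ is the two-dimensional space of traceless maps diagonal in these coordinates. By (15), the off-diagonal entries of the Jacobian of any member of $\mathfrak g_k$ vanish. This gives (c).

Finally suppose $S=0$, and let $\xi\in\mathfrak g_1$. Its Jacobian takes values in $\mathfrak g_0\subseteq\mathbb RI\oplus\mathfrak{so}(V)$. The field $|v|^2c-2(c\cdot v)v$ has Jacobian

$$2(cv^T-vc^T)-2(c\cdot v)I.\tag{16}$$

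Subtracting a suitable such field from $\xi$ leaves a quadratic field $\eta$ with skew Jacobian. In orthonormal coordinates, $\partial_i\partial_j\eta_k$ is symmetric in $i,j$ and skew in $j,k$, and hence is zero. So $\eta=0$. If $\mathfrak g_0\not\supseteq\mathfrak{so}(V)$, then $m\ge2$ and (16) must be scalar for all $v$, which forces $c=0$. This gives (b). ■

### A.3 Proof of Proposition 3.3

We first construct a $\Gamma$-equivariant Lie algebra embedding $\phi$ of $\mathfrak g$ into (P), (C) or (E), such that $\phi(\xi)(0)=\xi(b)$ and $\phi(\mathfrak g)$ contains the linear fields $\mathfrak g_0$.

*Case 1: $\mathfrak g$ is not semisimple.* The last nonzero term $\mathfrak a$ in the derived series of its radical is an abelian ideal invariant under $\Gamma$. A nonzero member of $\mathfrak a$ of least order cannot vanish at $b$, since bracketing with a suitable member of $\mathfrak g$ would lower its order. By irreducibility, the values of $\mathfrak a$ at $b$ fill $V$.

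A member of $L_0$ commuting with $\mathfrak a$ must therefore be zero, as all derivatives of its leading term would vanish. Hence $\mathfrak g=\mathfrak a\oplus L_0$. Also $[L_1,\mathfrak a]\subseteq\mathfrak a\cap L_0=0$, so $L_1=0$. Let $\phi$ take constant terms on $\mathfrak a$ and linear terms on $L_0$. This is an isomorphism onto $V\oplus\mathfrak g_0$, which lies in (P).

In the remaining cases $\mathfrak g$ is semisimple, so its Killing form is nondegenerate. If $\xi\in L_j$ and $\eta\in L_k$ with $j+k\ge1$, then $\operatorname{ad}\xi\operatorname{ad}\eta$ maps each $L_i$ into $L_{i+1}$ and has zero trace. Consequently

$$L_2=0,\qquad L_1\subseteq\mathfrak m:=L_0^{\perp}.$$

As a representation of $\Gamma$, $\mathfrak m\cong(\mathfrak g/L_0)^*\cong V$. Invariance of the Killing form gives $[L_0,\mathfrak m]\subseteq\mathfrak m$.

*Case 2: $\mathfrak g$ is semisimple and $L_1\ne0$.* Now $0<\dim\mathfrak g_1\le m$, so Lemma A.1 places $V\oplus\mathfrak g_0\oplus\mathfrak g_1$ in (P), (C) or (E). In each family, a nonzero homogeneous quadratic field has nonzero divergence. By (15), $\mathfrak g_0$ contains a map of nonzero trace, and so by (14) it contains $I$.

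Averaging over $\Gamma$, choose an invariant field $J\in L_0$ with linear part $I$. Then $\operatorname{ad}J$ acts on $L_k/L_{k+1}$ as multiplication by $k$. So $\mathfrak g$ is the direct sum of eigenspaces with eigenvalues $k=-1,0,1$, and the $k$-th is a complement of $L_{k+1}$ in $L_k$. Eigenvalues add under brackets. Taking leading terms on each eigenspace therefore gives an equivariant isomorphism $\phi$ onto $V\oplus\mathfrak g_0\oplus\mathfrak g_1$.

*Case 3: $\mathfrak g$ is semisimple and $L_1=0$.* Then $L_0\cong\mathfrak g_0$. By irreducibility, $\mathfrak m\cap L_0$ is $0$ or $\mathfrak m$. In the latter event $\mathfrak m$ would be an ideal of $\mathfrak g_0$ equal to the summand $S_1$. A subalgebra of traceless symmetric maps is commutative and has dimension less than $m$, so this is impossible. Thus $\mathfrak g=L_0\oplus\mathfrak m$.

Write $A_a$ for the member of $\mathfrak m$ with value $a$ at $b$. If $\xi\in L_0$ has linear part $B$, then $[\xi,A_a]=-A_{Ba}$. The Killing form on $\mathfrak m$ is nondegenerate and $\Gamma$-invariant, so it is a nonzero multiple of the Euclidean inner product. It is also invariant under $L_0$, whence $\mathfrak g_0\subseteq\mathfrak{so}(V)$.

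The map $a\wedge a'\mapsto[A_a,A_{a'}]$ is equivariant. By Schur's lemma, $[A_a,A_{a'}]$ lies in $L_0$ and has linear part $\kappa(aa'^T-a'a^T)$ for a constant $\kappa$. Direct calculation shows that the fields

$$\phi(\xi)=Bz,\qquad\phi(A_a)=a+\kappa(a\cdot z)z$$

satisfy the same bracket relations. They lie in (P).

It remains to realize $\phi$ by a change of coordinates. The fields $(\xi,\phi(\xi))$ form a Lie algebra on $M\times V$. Its leaf through $(b,0)$ has tangent space $\{(a,a):a\in V\}$ there. The germ of this leaf is thus the graph of an analytic map $z$ with $Dz(b)=I$, which carries each $\xi$ to $\phi(\xi)$. The group $\Gamma$ preserves the algebra and fixes $(b,0)$, so it preserves this germ. Hence $z(\sigma x)=\sigma z(x)$. ■

### A.4 Proofs for Section 4

We assume (7) and that the $X_u$ do not all commute. Then $n\ge3$, since for $n=2$ these fields are all proportional.

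**Lemma A.2** $\mathfrak g_0\supseteq\mathfrak{so}(V)$.

**Proof.** The map $u\wedge u'\mapsto[X_u,X_{u'}]$ from $\Lambda^2V$ to $\mathfrak g$ is nonzero and equivariant. Take the largest $k$ for which its image lies in $L_k$. Then $\mathfrak g_k$ contains a copy of $\Lambda^2V$.

Suppose the lemma is false. Neither $\mathfrak g_{-1}$ nor $\mathfrak g_0$ then contains such a copy, so $k\ge1$. In particular $\mathfrak g_1\neq0$, and case (c) of Lemma A.1 must hold. The three-dimensional span described there must be isomorphic to $\Lambda^2V$. But the transposition of actions 2 and 3 exchanges $q_1,q_2$ and fixes $q_3$. It has trace $1$ on that span and trace $-1$ on $\Lambda^2V$, a contradiction. ■

#### A.4.1 Proof of Lemma 4.2

Suppose $\dim\mathfrak g<\infty$, and use the coordinates of Proposition 3.3. By Lemma A.2, $\mathfrak g$ contains every linear field $Bz$ with $B$ skew. A cyclic permutation $\sigma$ of three actions is a rotation of $V$, so $\sigma=\exp B$ for some such $B$. By Palais's theorem, the time-one flow of the corresponding member of $\mathfrak g$ equals $g_h$ for some history $h$. It agrees with $\sigma$ near $b$, and hence on $M$ by analyticity.

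However, (A1) gives a constant $c>0$ with $g_h(x)_i\ge cx_i$ for all $x$ and $i$. The map $\sigma$ violates this inequality near any vertex that it moves. ■

#### A.4.2 Proof of Lemma 4.3

*Step 1: for every $k\ge0$ and $v\ne0$, the space $E_k(v)=\{\xi(v):\xi\in\mathfrak g_k\}$ is $V$.*

By Lemma 4.2, every $\mathfrak g_k$ is nonzero. By Lemma A.2 it is invariant under rotations. So $\dim E_k(v)$ is positive and independent of $v\neq0$. Euler's identity and (15) give $E_{k+1}(v)\subseteq E_k(v)$. Hence, for all $k$ at least some $k_0$, these spaces form one nonzero subbundle $E$ over $V\setminus\{0\}$.

The members of $\mathfrak g_{k_0+1}$ span $E$, and by (15) their derivatives are again sections of $E$. Thus $E(v)$ is locally constant. Since $m\ge2$, the set $V\setminus\{0\}$ is connected, so $E(v)$ is constant. A nonzero rotation-invariant subspace is $V$.

*Step 2: any subspace $W$ of finite codimension in $\mathfrak g$ spans $V$ at every point of some punctured neighbourhood of $b$.*

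For all but finitely many $k$, the degree $k+1$ terms of $W\cap L_k$ fill $\mathfrak g_k$. Otherwise, fields representing missing terms of distinct degrees would form an infinite set independent modulo $W$. Fix such a $k\ge0$, and take $\eta_1,\dots,\eta_l\in W\cap L_k$ whose leading terms $\xi_1,\dots,\xi_l$ are a basis of $\mathfrak g_k$. Uniformly over unit vectors $v$,

$$t^{-(k+1)}\eta_j(b+tv)=\xi_j(v)+O(t).$$

Step 1 and compactness of the unit sphere show that these vectors span $V$ for all small $t>0$.

*Step 3: steering.*

Let $\hat{\mathfrak g}$ be the Lie algebra generated by all the fields $g_*X_u$ with $g\in G$. The flows of these generators lie in $G$. The algebra $\hat{\mathfrak g}$ contains $\mathfrak g$ and is invariant under $G$, which is transitive on $M$. By Step 2, any subspace of finite codimension in $\hat{\mathfrak g}$ spans $V$ on a punctured neighbourhood of every point. The set where it fails to span is therefore closed and discrete. Its complement is dense and, since $m\ge2$, connected.

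Let $R_N$ be the open set of profiles at which evaluation maps $\hat{\mathfrak g}$ onto $V^N$. Then $R_1=M$. The fibre of the projection $R_N\to R_{N-1}$ over a profile is the set of points at which the fields vanishing on that profile span $V$. We have just shown that this fibre is dense and connected. The projection is an open surjection, so by induction $R_N$ is dense and connected. The Chow–Rashevskii theorem on $R_N$ now joins any two of its profiles by an element of $G$, that is, by a history. ■
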